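# Decentralized Personalized Min-Max Problems on Simplices: Cube-Root Communication and the Local Cost of Partial Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodich et al. formulated personalized federated learning for saddle point problems with a quadratic mixing penalty of weight $\lambda$. In their optimal bounds, communication grows like $\sqrt\lambda$ until it saturates, and the number of local gradient calls does not depend on $\lambda$. These bounds concern unconstrained variables, whereas in their matrix game example the players choose mixed strategies. We show that both conclusions change on simplices. For smooth convex–concave games we determine the communication complexity for randomized algorithms up to logarithmic factors. It has three regimes, and in the middle one it grows like $(\lambda/\varepsilon)^{1/3}$. We also show that local complexity is not monotone in $\lambda$. With $M$ clients, an intermediate level of personalization can require $\sqrt M$ times more gradient rounds than either purely local or purely global training. This factor is tight up to logarithms.

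## 1 Introduction

In federated learning, communication is usually the scarce resource. Personalization helps to save it, since clients that need only agree approximately can exchange fewer messages.

**Personalized FL.** The mixing formulation [2] gives every client its own model and penalizes disagreement quadratically. Its complexity was determined in [3] for centralized minimization and in [4] for networks. Borodich et al. [1] extended it to saddle point problems. For $L$-smooth, $\mu$-strongly convex–strongly concave losses they obtain, up to logarithms,
$$\min\Big\{\sqrt{\lambda\lambda_{\max}(W)/\mu},\ \sqrt\chi\,L/\mu\Big\}\ \text{ communications and }\ L/\mu\ \text{ local gradient calls}.$$
Here $W$ is the gossip matrix and $\chi$ is its condition number. They also give matching lower bounds for span methods on unconstrained problems.

**Games on simplices.** One motivating example in [1] is a game between thieves and policemen in $M$ linked cities. Its strategies lie in simplices, but its penalty is Euclidean. For minimization on one machine, such a mismatch was recently shown to permit faster rates [6–9]. This leads to our question: how far can the bounds of [1] be improved when the local variables are mixed strategies?

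### 1.1 Problem formulation

Let $\Delta\subset\mathbb R^d$ be the probability simplex. We study the problem of [1], divided by $M$:
$$\min_{X\in\Delta^M}\max_{Y\in\Delta^M}\ F(X,Y)=\frac1M\sum_{m=1}^M f_m(x_m,y_m)+\frac{\lambda}{2M}\|\sqrt WX\|_F^2-\frac{\lambda}{2M}\|\sqrt WY\|_F^2.\tag{1}$$
The rows of $X$ and $Y$ are the local strategies $x_m$ and $y_m$. A feasible pair is an *$\varepsilon$-solution* if
$$\operatorname{Gap}(X,Y)=\max_{Y'\in\Delta^M}F(X,Y')-\min_{X'\in\Delta^M}F(X',Y)\le\varepsilon .$$
We write $\Lambda=\lambda\lambda_{\max}(W)$ and $\nu=\lambda\lambda^+_{\min}(W)$, where $\lambda^+_{\min}$ is the smallest positive eigenvalue. Thus $\chi=\Lambda/\nu$.

### 1.2 Summary of Contributions

Define
$$N_{\rm comm}=\min\left\{\sqrt{\frac\Lambda\varepsilon},\ \Big(\frac{\sqrt\chi\,\Lambda}{\varepsilon}\Big)^{1/3},\ \sqrt{\frac{\chi L}\varepsilon}\right\},\qquad N_{\rm loc}=\sqrt{\frac L\varepsilon}+\min\left\{\frac L\nu,\ \sqrt{\frac{ML}\varepsilon}\right\}.$$

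| Resource | Rate of [1] with $\mu\asymp\varepsilon$ | Upper bound on simplices | Matching lower bound |
|---|---|---|---|
| Communications | $\min\{\sqrt{\Lambda/\varepsilon},\sqrt\chi L/\varepsilon\}$ | $N_{\rm comm}$ (Theorem 3) | paths and complete graphs (Theorem 1) |
| Proximal rounds, complete graph | $\min\{\sqrt{\lambda/\varepsilon},L/\varepsilon\}$ | $\min\{(\lambda/\varepsilon)^{1/3},\sqrt{L/\varepsilon}\}$ (Theorem 3) | Theorem 1 |
| Gradient rounds | $L/\varepsilon$ | $N_{\rm loc}$ (Theorem 4) | complete graphs with $\lambda\ge64M^4\varepsilon$ (Theorem 2) |

*Table 1. Complexity of finding an $\varepsilon$-solution, up to logarithmic factors.*

- We prove that $\Omega(N_{\rm comm})$ communications are necessary. The bound allows randomization, proximal oracles and messages of any length. It uses no span assumption.
- We give a method that attains this bound up to logarithms on every network. For fixed $\lambda$, $L$ and $W$, the dependence on accuracy improves from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$.
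- We prove that partial personalization is harder in gradient rounds than both extremes. Very small and very large $\lambda$ need about $(L/\varepsilon)^{1/2}$ rounds, while intermediate values can need $(L/\varepsilon)^{5/9}$.

Appendix C compares these results with earlier work and identifies the ideas that we borrow.

## 2 Notation and Assumptions

Put $\mathcal Z=\Delta\times\Delta$, $z_m=(x_m,y_m)$ and $Z=(X,Y)$. Vectors carry the Euclidean norm. Matrices with $M$ rows carry the averaged inner product $\langle Z,U\rangle=\frac1M\sum_m\langle z_m,u_m\rangle$ and its norm, so $\mathcal Z^M$ has diameter $2$. Let
$$Q=\lambda W,\qquad \|Z\|_Q^2=\langle Z,QZ\rangle,\qquad \Psi(Z)=\tfrac12\|Z\|_Q^2 .$$
Let $B_m=(\nabla_xf_m,-\nabla_yf_m)$, and let $B(Z)$ have rows $B_m(z_m)$. We fix a saddle point $Z^*$ of (1). The symbol $\tilde O$ hides polylogarithmic factors in $d$, $M$, $\chi$, $L/\varepsilon$ and $2+\Lambda/\varepsilon$.

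**Assumption 1.** Each $f_m$ is convex–concave, and its gradient is $L$-Lipschitz in the Euclidean norm.

**Communication network.** The clients form a connected undirected graph with $M\ge2$ nodes and diameter $D$. The matrix $W$ is symmetric and positive semidefinite. Its kernel is spanned by $\mathbf 1$, and its off-diagonal entries vanish outside the edges. By *the path* we mean the path graph with its Laplacian, for which $2\lambda\le\Lambda\le4\lambda$ and $\chi\asymp M^2$. By *the complete graph* we mean $W=I-\mathbf 1\mathbf 1^\top/M$, for which $\Lambda=\nu=\lambda$.

Every network satisfies $D=O(\sqrt\chi\log M)$ [18]. Indeed, a scaled Chebyshev polynomial of this degree equals $1$ at zero and has modulus below $1/M$ on the rest of the spectrum. Evaluated at $W$, it has no zero entry.

**Local oracles.** The *gradient oracle* takes $z\in\mathcal Z$ and returns $f_m(z)$ and $B_m(z)$. The *proximal oracle* takes any $z'\in\mathbb R^{2d}$ and $\eta>0$. It returns the unique $z\in\mathcal Z$ such that $\langle\eta B_m(z)+z-z',u-z\rangle\ge0$ for all $u\in\mathcal Z$.

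## 3 Lower bounds

We first specify the class of algorithms.

**Assumption 2.** The nodes know the network and all parameters, and they share a random seed. They learn about the functions only through the oracles. The algorithm follows a fixed schedule of two kinds of rounds.

- In a *local round*, each node makes at most one call to its own oracles.
- In a *communication round*, each node may send everything it knows to its neighbors.

Queries and outputs $\hat z_m\in\mathcal Z$ are arbitrary measurable functions of a node's information. Other computation is not counted.

An algorithm *solves* (1) if, on every instance satisfying Assumption 1, it returns an $\varepsilon$-solution with probability at least $1/2$. Let $T$ be its number of local rounds. Both lower bounds assume
$$L\ge3000\,\varepsilon,\qquad d\ge7(T+1)(ML/\varepsilon)^2.\tag{2}$$
This dimension is polynomial in the other parameters, and our upper bounds depend on $d$ only logarithmically.

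### 3.1 Lower complexity bounds on the communications

**Theorem 1.** *Let the network be the path or the complete graph on $M\ge4$ nodes. Suppose that $\Lambda\ge3000\,\varepsilon$ and (2) holds. Every algorithm that satisfies Assumption 2 and solves (1) uses $\Omega(N_{\rm comm})$ communication rounds, even with both oracles. On the complete graph it also uses $\Omega(N_{\rm comm})$ local rounds.*

The hard game is a chain of $n$ hidden actions whose links alternate between two distant groups of clients. The simplex leaves mass $1/n$ for each action. The penalty then limits the gap that the chain can sustain to order $\nu/n^3$, which gives the cube root.

### 3.2 Lower complexity bounds on the local oracle calls

**Theorem 2.** *Let the network be the complete graph and let (2) hold. Consider an algorithm that satisfies Assumption 2, uses only the gradient oracle, and solves (1). For every $\lambda\ge0$ it needs $\Omega(\sqrt{L/\varepsilon})$ local rounds. If $\lambda\ge64M^4\varepsilon$, it needs $\Omega(N_{\rm loc})$ local rounds. Both bounds hold however much it communicates.*

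For example, $M\asymp(L/\varepsilon)^{1/9}$ and $\lambda=64M^4\varepsilon$ give $\Omega((L/\varepsilon)^{5/9})$.

In this construction the penalty is weak enough for each client to use its own simplex for a private chain. It is also strong enough to join the $M$ private chains in series. Each client must therefore wait for the previous one.

## 4 Optimal Algorithms

The method rests on two observations. First, only the network average of the strategies ranges over a whole simplex. Near the solution, the penalty confines the deviations from this average to a small Euclidean ball. Second, a dual variable for the penalty weakens it by a factor $1+\sigma$ in each subproblem, at the cost of $O(\sigma)$ outer iterations. We localize the average, the deviations and the dual variable together, so that their costs add.

**Lifted space.** Fix $\tau,\sigma>0$. For pairs of $M\times2d$ matrices define
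$$[(U,S),(U',S')]=\tau\langle U,U'\rangle+\sigma\langle S,QS'\rangle .$$
Second components matter only through their product with $Q$. We therefore take them modulo matrices with equal rows. Then $[\cdot,\cdot]$ is an inner product, and we denote its norm by $|\cdot|$.

Given a reference point $Z^0\in\mathcal Z^M$, a vector $a\in\mathbb R^p$ and a pair $v$, put
$$\zeta(a,v)=(Z^0+Ja,\ Z^0)+v,\qquad \mathcal K_0=\{(a,v):\|a\|_1\le R,\ |v|\le r\}.$$
The isometry $J$ and the radii are chosen in one of two ways.

- **Option I:** $p=2d$, $Ja=\mathbf 1a^\top$, $R=4$ and $r^2=16\varepsilon(\sigma+\tau/\nu)$.
- **Option II:** $p=2dM$, $Ja=\sqrt M\,a$ with $a$ read as a matrix, $R=4\sqrt M$ and $r^2=16\varepsilon\sigma$.

Let $K$ be the least positive integer such that
$$K\ge\max\{6\ell R\sqrt{\tau/\varepsilon},\ 4r^2/\varepsilon\},\qquad\text{where }\ell=4\ln(2pK).\tag{3}$$
For a nonempty compact convex set $\mathcal K\subseteq\mathcal K_0$, define
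$$\operatorname{cen}\mathcal K=\mathbb E_{g\sim\mathcal N(0,I_p)}\ \arg\max_{(a,v)\in\mathcal K}\Big\{\gamma\langle g,a\rangle-\tfrac12|v|^2\Big\},\qquad\gamma=\frac{r^2}{4R\sqrt\ell}.\tag{4}$$
This is a simplified form of the Gaussian center of Martínez-Rubio and Guzmán [7].

**Algorithm 1 (localization with a dualized penalty).** For $k=0,\dots,K-1$:

1. Compute $\zeta_k=(C_k,E_k)=\zeta(\operatorname{cen}\mathcal K_k)$.
2. Let $A_k(Z)=B(Z)+\tau(Z-C_k)+Q\,\dfrac{Z+\sigma E_k}{1+\sigma}$. Find $Z_k\in\mathcal Z^M$ such that
$$\langle A_k(Z_k),Z_k-U\rangle\le\varepsilon/2\quad\text{for all }U\in\mathcal Z^M.\tag{5}$$
3. Set $P_k=(Z_k+\sigma E_k)/(1+\sigma)$ and $\xi_k=(Z_k,P_k)$.
4. Define the affine function $\operatorname{cut}_k(a,v)=[\zeta_k-\xi_k,\ \xi_k-\zeta(a,v)]$. Set $\mathcal K_{k+1}=\mathcal K_k\cap\{\operatorname{cut}_k\ge\varepsilon/2\}$.
5. If $\mathcal K_{k+1}$ is empty, choose convex weights $\pi_0,\dots,\pi_k$ with $\sum_j\pi_j\operatorname{cut}_j\le\varepsilon/2$ on $\mathcal K_0$. Return $\hat Z=\sum_j\pi_jZ_j$.

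The weights in step 5 exist by the minimax theorem. We run the algorithm in stages with accuracies $2^i\varepsilon,2^{i-1}\varepsilon,\dots,\varepsilon$, where $i\ge0$ is the least integer with $2^i\varepsilon\ge\Lambda$. Each stage uses the previous output as $Z^0$. The parameters $\tau$ and $\sigma$ are set from the final accuracy and stay fixed.

### 4.1 Communications

There are three cases.

- If $\nu\le\varepsilon$, we solve (5) once with $\sigma=0$ and $\tau=\varepsilon/2$.
- If $\varepsilon<\nu\le L^{3/2}\varepsilon^{-1/2}$, we use Option I with $\sigma=(\nu/\varepsilon)^{1/3}$ and $\tau=\varepsilon\sigma^2$.
- If $\nu>L^{3/2}\varepsilon^{-1/2}$, we use Option I with $\sigma=1$ and $\tau=2L$.

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon\le\min\{L,\Lambda\}$. On every network, this deterministic method finds an $\varepsilon$-solution of (1) in $\tilde O(N_{\rm comm})$ communication rounds and $\tilde O(N_{\rm comm})$ local rounds, using both oracles.*

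Messages contain $O(d)$ numbers in the first case and $O(d+K)$ numbers in the second. In the third case the nodes relay each other's gradients, which the model of [1] also permits.

If the $f_m$ are $\mu$-strongly convex–strongly concave, then $\frac\mu2\|Z-Z^*\|^2\le\operatorname{Gap}(Z)$. For $\Lambda\ge\mu$, any fixed accuracy in distance therefore costs $\tilde O((\sqrt\chi\Lambda/\mu)^{1/3})$ communications. This does not contradict the unconstrained lower bound of [1].

### 4.2 Local gradient calls

Here we take $\sigma=1$ and $\tau=2L$, and use the option with the smaller $K$.

**Theorem 4.** *Let Assumption 1 hold and let $\varepsilon\le L$. On every network, this method finds an $\varepsilon$-solution of (1) in $\tilde O(N_{\rm loc})$ local rounds, using only the gradient oracle. If $\Lambda\le\varepsilon/2$, then $\tilde O(\sqrt{L/\varepsilon})$ such rounds suffice.*

Theorems 2 and 4 give the following gradient complexity on the complete graph, up to logarithms, when $L/\varepsilon\ge64^2M^9$.

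| Penalty | Gradient rounds |
|---|---|
| $\lambda\le\varepsilon/2$ | $\sqrt{L/\varepsilon}$ |
| $64M^4\varepsilon\le\lambda\le\sqrt{L\varepsilon/M}$ | $\sqrt{ML/\varepsilon}$ |
| $\sqrt{L\varepsilon/M}\le\lambda\le\sqrt{L\varepsilon}$ | $L/\lambda$ |
| $\lambda\ge\sqrt{L\varepsilon}$ | $\sqrt{L/\varepsilon}$ |

## 5 Conclusions and Future work

On simplices, the communication bound of [1] can be lowered to $N_{\rm comm}$ and, up to logarithms, no further. Unlike in the unconstrained theory, the local cost depends on the degree of personalization and peaks between the extremes.

Several questions remain open. Our gradient bounds do not match for $\varepsilon/2<\lambda<64M^4\varepsilon$. Our hard functions are uniformly within $\varepsilon/4$ of matrix games but are not bilinear, so exactly bilinear games may be easier. Theorems 3 and 4 use different parameters, and we do not claim that one run attains both bounds. Finally, a practical method would need a cheap approximation of the center (4).

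## References

1. E. Borodich, A. Beznosikov, A. Sadiev, V. Sushko, N. Savelyev, M. Takáč, A. Gasnikov. Decentralized personalized federated learning for min-max problems. arXiv:2106.07289.
2. F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516.
3. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.
4. A. Sadiev et al. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.
5. C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
6. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
7. D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.
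8. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
9. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
10. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
11. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
12. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
13. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
14. C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. Math. Program., 1995.
15. M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.
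16. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.
17. B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci., 2012.
18. F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
19. G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996.
20. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

## Appendix A. Lower bounds

### A.1 Notation and the hard games

We first modify the product $wy$ so that it is flat near the origin and remains convex–concave.

**Lemma 1.** *For every $\theta\in(0,1)$ there is a convex–concave function $H:\mathbb R^2\to\mathbb R$ with $5$-Lipschitz gradient such that $H$ and $\nabla H$ vanish on $[-\theta,\theta]^2$, and $|H(w,y)-wy|\le5\theta$ on $[-1,1]^2$.*

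*Proof.* Let $\omega$ be the odd function with $\omega'(s)=\min\{1,\max\{0,2-|s|/\theta\}\}$, and let $\rho(s)=|s-\omega(s)|$. Both are continuously differentiable. We have $|\omega|\le3\theta/2$ and $0\le\rho(s)\le|s|$. Almost everywhere, $\rho''=|\omega''|\le1/\theta$. Put
$$H(w,y)=wy-\omega(w)\omega(y)+2\theta\big(\rho(w)-\rho(y)\big).$$
Almost everywhere, $H_{ww}=2\theta|\omega''(w)|-\omega''(w)\omega(y)\in[0,7/2]$. Similarly $H_{yy}\in[-7/2,0]$, and $H_{wy}\in[0,1]$. This proves convexity–concavity and smoothness.

On $[-\theta,\theta]$ we have $\omega(s)=s$ and $\rho(s)=0$, which gives flatness. Finally, $|H-wy|\le\frac94\theta^2+2\theta\le5\theta$ on $[-1,1]^2$. ∎

A *chain* is specified by:

- a length $n\le\sqrt{ML/\varepsilon}$ and a coefficient $0<c\le L/20$;
- a number $h\ge\sqrt{\varepsilon/L}$ and amplitudes $h_1,\dots,h_n\in[h,1]$;
- sets of nodes $\mathcal O_1,\dots,\mathcal O_n$, where the nodes in $\mathcal O_t$ are said to *own link $t$*.

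Draw distinct indices $i_1,\dots,i_n$ uniformly from $\{1,\dots,d-1\}$. Write $x[t]$ and $y[t]$ for the coordinates with index $i_t$. Put $s_0(x)=1$ and $s_t(x)=x[t]/h_t$. With $\theta=\varepsilon/(nL)$, define
$$f_m(x,y)=c\sum_{t:\,m\in\mathcal O_t}H\big(h(s_{t-1}(x)-s_t(x)),\ y[t]\big).$$
The linear part of the map $x\mapsto(h(s_{t-1}-s_t))_t$ has norm at most $2$. Hence $\nabla f_m$ is $20c$-Lipschitz, and Assumption 1 holds.

On $\mathcal Z$, the function $f_m$ is within $5nc\theta\le\varepsilon/4$ of
$$f_m^0(x,y)=ch\sum_{t:\,m\in\mathcal O_t}y[t]\,\big(s_{t-1}(x)-s_t(x)\big).$$
This is a matrix game, since the coordinates of $x$ sum to $1=s_0$. Let $F^0$ and $\operatorname{Gap}^0$ refer to these functions. Then
$$\operatorname{Gap}\ge\operatorname{Gap}^0-\varepsilon/2.\tag{6}$$

Give each node a *level* $q_m$, initially zero. A local round increases $q_m$ by one if $m$ owns link $q_m+1$, and otherwise leaves it unchanged. A communication round replaces $q_m$ by the largest level among $m$ and its neighbors. Levels do not depend on the random indices.

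**Lemma 2.** *Assume (2). Suppose that only gradient oracles are used, or that no node owns two consecutive links. If all final levels are below $n$, then with probability at least $2/3$,*
$$s_n(\hat x_m)\le1/10\quad\text{for all }m.\tag{7}$$

*Proof.* Fix the seed. Consider an auxiliary run in which each call of node $m$ is answered using only its links $t\le q'$, where $q'$ is its level after the call. By induction, everything that a node of level $q$ knows in this run is a function of $i_1,\dots,i_q$.

Call a point of $\mathcal Z$ *$q$-quiet* if $x[t],y[t]\le\theta$ for all $t>q$. At such a point, every link $t\ge q+2$ has zero value and zero gradient. Consider the following event in the auxiliary run:

- each gradient query is $q$-quiet, where $q$ is the level before the call;
- each proximal answer is $q'$-quiet, where $q'$ is the level after the call;
- each output is quiet for the final level of its node.

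On this event, the auxiliary answers equal the true ones. For a gradient call, link $q+1$ is either included or not owned by the node, and all later links vanish. For a proximal call, the node does not own link $q'+1$, and all later links have zero gradient at the answer. The answer thus satisfies the defining inequality of the true oracle. Hence the two runs coincide. Moreover $s_n(\hat x_m)\le\theta/h\le\sqrt{\varepsilon/L}\le1/10$.

The event concerns at most $M(T+1)$ points. A point that must be $q$-quiet depends only on $i_1,\dots,i_q$, and it has at most $2/\theta$ coordinates above $\theta$. Conditionally on these indices, each later $i_t$ is uniform on at least $d-n$ values. The failure probability is therefore at most
$$\frac{2nM(T+1)}{\theta(d-n)}\le\frac{2(T+1)(ML/\varepsilon)^2}{d-n}\le\frac13.\qquad∎$$

Suppose that (7) implies $\operatorname{Gap}^0(\hat Z)>3\varepsilon/2$ for a given chain. By (6) and Lemma 2, an algorithm whose levels stay below $n$ then succeeds with probability at most $1/3$ on some fixed instance. So in any algorithm that solves (1), some node must reach level $n$.

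### A.2 Proof of Theorem 1

**The two groups.** We choose disjoint sets $\mathcal V_1,\mathcal V_2$, each of size $\beta M$ with $\beta\ge1/8$, at distance at least $b$. Write $\bar x_1,\bar x_2$ for the averages of the rows of $X$ over these sets. We will have
$$\Psi(X)\ge\frac\kappa2\|\bar x_1-\bar x_2\|^2,\qquad\kappa=\frac\lambda{16b^2}\ge40\varepsilon.\tag{8}$$

On the complete graph, take $b=1$ and two sets of size $\lfloor M/2\rfloor$. Jensen's inequality gives $\Psi(X)\ge\frac{\lambda\beta}4\|\bar x_1-\bar x_2\|^2$, which implies (8).

On the path, take $b=\lfloor\min\{M/4,\sqrt{\lambda/(640\varepsilon)}\}\rfloor\ge1$. Mark $\lfloor M/(4b)\rfloor$ consecutive blocks of $4b$ nodes. Let $\mathcal V_1$ consist of their first quarters and $\mathcal V_2$ of their third quarters. Join each $m\in\mathcal V_1$ to $m+2b\in\mathcal V_2$. These paths have length $2b$, and each edge lies on at most $b$ of them. Therefore
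$$\|\bar x_1-\bar x_2\|^2\le\frac{2b^2}{\beta M}\sum_{m<M}\|x_m-x_{m+1}\|^2=\frac{4b^2}{\beta\lambda}\Psi(X),$$
which again implies (8).

**The chain.** Give the odd links to $\mathcal V_1$ and the even links to $\mathcal V_2$. Set
$$n=\Big\lfloor\min\Big\{\Big(\frac{\kappa}{5\varepsilon}\Big)^{1/3},\sqrt{\frac L{480\varepsilon}}\Big\}\Big\rfloor\ge2,\qquad h_t=h=\frac1n,\qquad c=\frac{3\varepsilon n^2}\beta\le\frac L{20}.$$
Let every row of $X^\circ$ and $Y^\circ$ be uniform on $i_1,\dots,i_n$. All $s_t$ equal $1$ at $X^\circ$, so $F^0(X^\circ,\hat Y)=-\Psi(\hat Y)\le0$.

Assume (7), and let $e=\|\bar x_1-\bar x_2\|$ for $X=\hat X$. In $F^0(\hat X,Y^\circ)$, the sum over links telescopes up to the terms $\pm n(\bar x_1[t]-\bar x_2[t])$ with $1\le t<n$. Their absolute values sum to at most $n^{3/2}e$. Hence
$$\operatorname{Gap}^0(\hat Z)\ge F^0(\hat X,Y^\circ)\ge3\varepsilon\big(0.9-n^{3/2}e\big)+\frac\kappa2e^2\ge2.7\varepsilon-\frac{9\varepsilon^2n^3}{2\kappa}\ge1.8\varepsilon .$$

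**Counting rounds.** Some node must therefore reach level $n$. Level $t$ is created only in $\mathcal O_t$, and levels travel one edge per communication. This takes at least $(n-1)b\ge nb/2$ communication rounds and at least $n$ local rounds.

On the path, if $\sqrt{\lambda/(640\varepsilon)}\le M/4$, then $b\asymp\sqrt{\Lambda/\varepsilon}\ge N_{\rm comm}$. Otherwise, and also on the complete graph, $b\asymp\sqrt\chi$. In that case
$$nb\asymp\min\{(\sqrt\chi\Lambda/\varepsilon)^{1/3},\sqrt{\chi L/\varepsilon}\}\ge N_{\rm comm}.$$
On the complete graph $b=1$, so the same bound applies to local rounds. ∎

### A.3 Proof of Theorem 2

The largest level grows by at most one per local round. It therefore suffices to construct long chains.

**A shared chain.** Let every node own every link. Take $n=\lfloor\sqrt{L/(60\varepsilon)}\rfloor$, $h_t=h=1/n$ and $c=3\varepsilon n^2$. With $X^\circ,Y^\circ$ as above, the sum telescopes exactly, and (7) gives $\operatorname{Gap}^0\ge2.7\varepsilon$. This proves the first claim.

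**Private chains in series.** Let $\lambda\ge64M^4\varepsilon$. We may assume $L/\lambda\ge\sqrt{L/\varepsilon}$, since otherwise the first claim already gives $\Omega(N_{\rm loc})$. Then $L/\lambda\ge\lambda/\varepsilon\ge64M^4$. Set
$$c=\frac L{20},\qquad h=\sqrt{\frac{80M\varepsilon}L},\qquad k=\Big\lfloor\min\Big\{\frac1{2h},\frac{\varepsilon}{\lambda h^2}\Big\}\Big\rfloor,\qquad n=Mk .$$
These choices give $ch^2=4M\varepsilon$, $h\le1/(2M)$, $k\ge1$ and $n\le\sqrt{ML/\varepsilon}$.

Node $m$ alone owns the links $(m-1)k<t\le mk$. Call $t$ a *junction* if $k$ divides $t$. Put $h_t=1/(2M)$ at junctions and $h_t=h$ elsewhere.

Define comparison strategies as follows.

- The row $x_m^\circ$ has mass $1/(2M)$ on each of the $M$ junction indices, and mass $h$ on the indices of the other links of node $m$.
- The row $y_m^\circ$ has mass $h$ on the indices of all $k$ links of node $m$.
- In both rows the remaining mass is placed on coordinate $d$.

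These rows are feasible because $kh\le1/2$. The rows of $X^\circ$ differ from one common vector by vectors of squared norm at most $kh^2$, and the same holds for $Y^\circ$. Hence
$$\Psi(X^\circ),\ \Psi(Y^\circ)\le\lambda kh^2/2\le\varepsilon/2.$$
Since $s_t(x_m^\circ)=1$ for $(m-1)k\le t\le mk$, we get $F^0(X^\circ,\hat Y)\le\varepsilon/2$.

For $m<M$, put $e_m=\hat x_m[mk]-\hat x_{m+1}[mk]$. These differences concern distinct coordinates, so $\Psi(\hat X)\ge\frac\lambda{4M}\sum_me_m^2$. Against $Y^\circ$, the links of each node telescope. Under (7),
$$F^0(\hat X,Y^\circ)\ge4\varepsilon\Big(0.9-2M\sum_{m<M}e_m\Big)+\frac\lambda{4M}\sum_{m<M}e_m^2-\frac\varepsilon2\ge3.1\varepsilon-\frac{64M^4\varepsilon^2}\lambda\ge2.1\varepsilon .$$
Thus $\operatorname{Gap}^0(\hat Z)\ge1.6\varepsilon$. It follows that
$$T\ge Mk=\Omega\big(\min\{\sqrt{ML/\varepsilon},\,L/\lambda\}\big).$$
Together with the first claim, this gives $T=\Omega(N_{\rm loc})$. ∎

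## Appendix B. Proofs of convergence theorems

### B.1 One stage of Algorithm 1

The first lemma adapts the movement bounds of [7, 10].

**Lemma 3.** *Let $\mathcal K_0\supseteq\dots\supseteq\mathcal K_K$ be nonempty, compact and convex. The centers $(a_k,v_k)=\operatorname{cen}\mathcal K_k$ are well defined, lie in $\mathcal K_k$, and satisfy*
$$\sum_{k<K}\|a_k-a_{k+1}\|\le4\ell R,\qquad\sum_{k<K}|v_k-v_{k+1}|\le r\sqrt{2K}.$$

*Proof.* Let $\varphi_k(g)$ be the maximum value in (4) for $\mathcal K_k$, attained at $(a_k(g),v_k(g))$. The component $v_k(g)$ is unique by strict concavity. The function $\varphi_k$ is convex and Lipschitz, so $\nabla\varphi_k(g)=\gamma a_k(g)$ for almost every $g$. The maximizer is thus almost surely unique, and its mean lies in $\mathcal K_k$.

Put $\delta_k=\varphi_k-\varphi_{k+1}$. Nestedness and strong concavity in $v$ give
$$\delta_k(g)\ge\tfrac12|v_k(g)-v_{k+1}(g)|^2\ge0 .$$
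The definition of $\mathcal K_0$ gives $\sum_k\delta_k(g)\le2\gamma R\|g\|_\infty+r^2/2$.

For any $N$ standard Gaussians, with any correlations, the expected largest square is at most $4\ln(2N)$. This follows from Jensen's inequality and $\mathbb Ee^{g_1^2/4}=\sqrt2$. Hence $\sum_k\delta_k$ has $L^2$ norm at most $2\gamma R\sqrt\ell+r^2/2=r^2$. By Jensen's inequality, $\sum_k|v_k-v_{k+1}|^2\le2r^2$. Cauchy–Schwarz then gives the second bound.

Choose unit vectors $u_k$ with $\langle a_k-a_{k+1},u_k\rangle=\|a_k-a_{k+1}\|$. Gaussian integration by parts yields
$$\gamma\sum_k\|a_k-a_{k+1}\|=\sum_k\mathbb E\big[\langle g,u_k\rangle\delta_k\big]\le\mathbb E\Big[\max_k|\langle g,u_k\rangle|\sum_k\delta_k\Big]\le\sqrt\ell\,r^2 .$$
Dividing by $\gamma$ gives the first bound. ∎

**Lemma 4.** *Suppose that $\|Z^0-Z^*\|_Q^2\le4\varepsilon$. With either option, Algorithm 1 returns a point $\hat Z$ such that $\operatorname{Gap}(\hat Z)\le\varepsilon$ and $\|\hat Z-Z^*\|_Q^2\le2\varepsilon$.*

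*Proof.* **Termination.** Suppose that $\mathcal K_K\neq\emptyset$. Each center satisfies the preceding cut, so
$$\varepsilon/2\le[\zeta_k-\xi_k,\xi_k-\zeta_{k+1}]\le\tfrac14|\zeta_k-\zeta_{k+1}|^2.$$
Taking square roots, summing, and applying Lemma 3 gives
$$K\sqrt{2\varepsilon}\le4\ell R\sqrt\tau+r\sqrt{2K}.$$
By (3), the right side is at most $(\frac23+\frac1{\sqrt2})K\sqrt\varepsilon<K\sqrt{2\varepsilon}$. This is a contradiction.

**The lifted gap.** For $Z=(X,Y)$ and $U=(X',Y')$, put $\operatorname{gap}(Z,U)=F(X,Y')-F(X',Y)$. It has the form $\phi(Z,U)+\Psi(Z)-\Psi(U)$, where
$$\phi(Z,U)=\frac1M\sum_m\big(f_m(x_m,y'_m)-f_m(x'_m,y_m)\big)\le\langle B(Z),Z-U\rangle .$$
Define
$$\begin{aligned}G(Z,P;U,S)&=\operatorname{gap}(Z,U)-\Psi(Z-S)+\Psi(U-P)\\&=\phi(Z,U)+\langle QS,Z\rangle-\langle QP,U\rangle+\Psi(P)-\Psi(S).\end{aligned}$$
The second expression shows that $G$ is convex in $(Z,P)$ and concave in $(U,S)$.

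Let $\zeta=(U,S)$ with $U\in\mathcal Z^M$. We use (5), the inequality $\Psi(P_k)-\Psi(S)\le\langle QP_k,P_k-S\rangle$, and the identity $P_k-Z_k=\sigma(E_k-P_k)$. They give
$$G(\xi_k;\zeta)\le\frac\varepsilon2+\tau\langle C_k-Z_k,Z_k-U\rangle+\langle Q(P_k-Z_k),P_k-S\rangle=\frac\varepsilon2+[\zeta_k-\xi_k,\xi_k-\zeta].\tag{9}$$

Call $(U,S)$ *near* if $U\in\mathcal Z^M$ and both $\|U-Z^0\|_Q$ and $\|S-Z^0\|_Q$ are at most $4\sqrt\varepsilon$. Every near pair lies in $\zeta(\mathcal K_0)$:

- In Option I, let $a$ be the average row of $U-Z^0$, so $\|a\|_1\le4$. The matrix $V=U-Z^0-Ja$ has zero average row, so $\|V\|^2\le16\varepsilon/\nu$. Take $v=(V,S-Z^0)$.
- In Option II, take $a=(U-Z^0)/\sqrt M$ and $v=(0,S-Z^0)$.

Let $\hat\xi=\sum_j\pi_j\xi_j$. Convexity, (9) and the choice of weights imply
$$G(\hat\xi;\zeta)\le\varepsilon\quad\text{for every near pair }\zeta.\tag{10}$$

**The full gap.** Let $U$ maximize $\operatorname{gap}(\hat Z,\cdot)$ over $\mathcal Z^M$, and let $\Gamma=\operatorname{Gap}(\hat Z)$ be the maximum. This function is $1$-strongly concave in $\|\cdot\|_Q$. The function $\operatorname{gap}(\cdot,Z^*)$ is $1$-strongly convex in the same seminorm, and it has minimum $0$ at $Z^*$. Therefore
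$$\Gamma\ge\operatorname{gap}(\hat Z,Z^*)+\Psi(U-Z^*),\qquad\operatorname{gap}(\hat Z,Z^*)\ge\Psi(\hat Z-Z^*).\tag{11}$$
In particular, $U$ and $\hat Z$ are within $\sqrt{2\Gamma}$ of $Z^*$ in $\|\cdot\|_Q$. The first expression for $G$ gives $G(\hat\xi;Z^*,Z^*)\ge0$ and $G(\hat\xi;U,\hat Z)\ge\Gamma$.

Suppose that $\Gamma>\varepsilon$. Put $t=\sqrt{\varepsilon/\Gamma}$ and $\zeta=(1-t)(Z^*,Z^*)+t(U,\hat Z)$. Both components of $\zeta$ are within $\sqrt{2\varepsilon}+2\sqrt\varepsilon$ of $Z^0$, so $\zeta$ is near. Concavity gives $G(\hat\xi;\zeta)\ge t\Gamma>\varepsilon$, which contradicts (10). Hence $\Gamma\le\varepsilon$, and (11) gives the distance bound. ∎

Any starting point satisfies $\|Z^0-Z^*\|_Q^2\le4\Lambda$, so Lemma 4 applies to the first stage. Its conclusion is the hypothesis of the next stage. The staged method therefore returns an $\varepsilon$-solution. By (3), its total number of iterations is
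$$\tilde O\big(1+\sqrt{\tau/\varepsilon}+\sigma+\tau/\nu\big)\ \text{ in Option I},\qquad\tilde O\big(1+\sqrt{M\tau/\varepsilon}+\sigma\big)\ \text{ in Option II}.\tag{12}$$

### B.2 The subproblem

**Lemma 5.** *For the parameter choices of Section 4, condition (5) can be met in each of the following ways.*

*(i) With both oracles, in $\tilde O\big(1+\sqrt{\Lambda/((1+\sigma)\tau)}\big)$ local rounds and multiplications by $W$.*

*(ii) If $\tau\ge2L$, in $\tilde O(1)$ gradient rounds and $\tilde O(D)$ communication rounds.*

*Proof.* The operator $A_k$ is $\tau$-strongly monotone and $L'$-Lipschitz, where $L'=L+\tau+\Lambda$. Let $Z^\dagger$ be the exact solution of its variational inequality on $\mathcal Z^M$.

Suppose that $Z$ is feasible and $\|Z-Z^\dagger\|\le\delta$. Let $Z'$ be the projection of $Z-A_k(Z)/L'$ onto $\mathcal Z^M$. This map is $2$-Lipschitz and fixes $Z^\dagger$, so $\|Z'-Z\|\le3\delta$. For feasible $U$, the projection inequality gives
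$$\langle A_k(Z'),Z'-U\rangle\le2L'\|Z'-Z\|\,\|Z'-U\|\le12L'\delta .$$
It is therefore enough to reach distance $\delta=\varepsilon/(24L')$.

(i) Put $Q'=Q/(1+\sigma)$ and write $A_k(Z)=A'(Z)+Q'Z$. Once $QE_k$ is known, $A'$ acts separately at each node. Let $\mathcal N$ be the normal cone of $\mathcal Z^M$, and let $\alpha=\frac12\min\{1,\sqrt{(1+\sigma)\tau/\Lambda}\}$. Starting from a feasible $Z=P$, run the primal–dual iteration [16]
$$0\in(A'+\mathcal N)(Z^+)+Q'P+\frac\tau\alpha(Z^+-Z),\qquad P^+=\frac{P+\alpha(2Z^+-Z)}{1+\alpha}.$$
Each step takes one multiplication by $W$ and one proximal call per node.

Following [17], put $P'=\sqrt{Q'}P$ and $w=(Z,P')$. The iteration becomes $0\in\mathcal T(w^+)+\Theta(w^+-w)$, where
$$\mathcal T(w)=\begin{pmatrix}(A'+\mathcal N)(Z)+\sqrt{Q'}P'\\P'-\sqrt{Q'}Z\end{pmatrix},\qquad\Theta=\begin{pmatrix}(\tau/\alpha)I&-\sqrt{Q'}\\-\sqrt{Q'}&(1/\alpha)I\end{pmatrix}.$$
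The operator $\mathcal T$ is $1$-strongly monotone in the norm $\|w\|_0^2=\tau\|Z\|^2+\|P'\|^2$. Its zero is $w^\dagger=(Z^\dagger,\sqrt{Q'}Z^\dagger)$. The choice of $\alpha$ gives
$$\tfrac1{2\alpha}\|w\|_0^2\le\|w\|_\Theta^2\le\tfrac3{2\alpha}\|w\|_0^2 .$$
By strong monotonicity,
$$\|w^+-w^\dagger\|_0^2\le\langle\Theta(w-w^+),w^+-w^\dagger\rangle\le\tfrac12\|w-w^\dagger\|_\Theta^2-\tfrac12\|w^+-w^\dagger\|_\Theta^2 .$$
So each step divides $\|w-w^\dagger\|_\Theta^2$ by at least $1+4\alpha/3$. Initially $\|w-w^\dagger\|_0^2\le4(\tau+\Lambda)$. Hence $\tilde O(1/\alpha)$ steps suffice.

(ii) Given a feasible $Z$, evaluate $B(Z)$ and relay all data to all nodes in $D$ rounds. Each node then solves the variational inequality of $A_k$ with $B$ frozen at $B(Z)$. This needs no oracle call. By strong monotonicity, the solution $Z^+$ satisfies $\tau\|Z^+-Z^\dagger\|\le L\|Z-Z^\dagger\|$. The distance therefore halves at every step. ∎

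### B.3 Proof of Theorem 3

**Computing the centers.** Steps 1, 4 and 5 cost $O(D)$ communication rounds per iteration, because all data can be relayed to all nodes.

In Option I, short messages suffice. The function $\operatorname{cut}_k$ depends on $v$ only through $[n_k,v]$, where $n_k=\zeta_k-\xi_k$. Projecting $v$ onto the span of $n_0,\dots,n_k$ preserves all cuts and does not increase $|v|$. So the center, the emptiness test and the weights are determined by:

- the constant terms of the cuts;
- their coefficients in $a\in\mathbb R^{2d}$;
- the Gram matrix of the $n_j$.

After $O(1)$ multiplications by $W$, the new data are sums of local quantities, with $O(d+K)$ entries in total. They are added along a breadth-first tree. The root sends back $a$ and the coefficients of $v$ in terms of the $n_j$. Each node then forms its own rows of the next center.

**The three cases.** We have
$$N_{\rm comm}=\sqrt\chi\,\min\{(\nu/\varepsilon)^{1/2},(\nu/\varepsilon)^{1/3},(L/\varepsilon)^{1/2}\}.$$
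The cases of Section 4.1 are those in which the respective terms are smallest.

*Case $\nu\le\varepsilon$.* Let $Z$ satisfy (5) with $\sigma=0$, $\tau=\varepsilon/2$ and any feasible center $C$. For feasible $U$,
$$\operatorname{gap}(Z,U)\le\langle B(Z)+QZ,Z-U\rangle\le\frac\varepsilon2+\tau\langle C-Z,Z-U\rangle\le\frac\varepsilon2+\frac\tau4\|C-U\|^2\le\varepsilon .$$
By Lemma 5(i), the cost is $\tilde O(\sqrt{\Lambda/\varepsilon})$ rounds.

*Case $\varepsilon<\nu\le L^{3/2}\varepsilon^{-1/2}$.* Here $\sigma>1$ and $\sigma\tau=\nu$. By (12), there are $\tilde O(\sigma)$ iterations. By Lemma 5(i), each costs $\tilde O(\sqrt{\Lambda/\nu}+D)=\tilde O(\sqrt\chi)$ rounds. The total is $\tilde O(\sqrt\chi(\nu/\varepsilon)^{1/3})$.

*Case $\nu>L^{3/2}\varepsilon^{-1/2}$.* Here $\tau/\nu\le2$, so (12) gives $\tilde O(\sqrt{L/\varepsilon})$ iterations. By Lemma 5(ii), each costs $\tilde O(D)=\tilde O(\sqrt\chi)$ rounds.

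In every case the count covers both local and communication rounds. ∎

### B.4 Proof of Theorem 4

With $\tau=2L$, each iteration takes $\tilde O(1)$ gradient rounds by Lemma 5(ii). By (12), Option I needs $\tilde O(\sqrt{L/\varepsilon}+L/\nu)$ iterations and Option II needs $\tilde O(\sqrt{ML/\varepsilon})$. The smaller count is $\tilde O(N_{\rm loc})$.

If $\Lambda\le\varepsilon/2$, each node solves its own game to gap $\varepsilon/2$. It uses Option II with $M=1$ and $Q=0$, for which the proofs above apply unchanged. This takes $\tilde O(\sqrt{L/\varepsilon})$ gradient rounds. Restoring the penalty increases the gap by at most $\Psi(\hat Z)\le\Lambda\le\varepsilon/2$. ∎

## Appendix C. Comparison with earlier results

**Personalized and composite problems.** The bounds in [1, 3, 4] are Euclidean and depend on $\lambda$ through a square root. Mirror-prox sliding [19] allows constraints, and on (1) it also gives $O(\sqrt{\Lambda/\varepsilon})$ multiplications by $W$. Theorem 1 shows that this rate remains optimal on simplices when $\nu\le\varepsilon$. When $\nu>\varepsilon$, Theorem 3 improves it by a factor of at least $(\nu/\varepsilon)^{1/6}$, up to logarithms.

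**Mismatched geometry.** The closest work in technique is [6–9], which answered Guzmán's question [5] for convex minimization on one machine. In particular, [8, 9] obtain $\tilde O(\varepsilon^{-1/3})$ queries for Euclidean-smooth minimization on the $\ell_1$ ball.

For centralized personalized *minimization*, one can eliminate the local models and apply these results to a smooth function of the average. For (1), elimination leaves a saddle function, and Theorem 2 shows that general smooth saddle functions need $\Omega(\varepsilon^{-1/2})$ gradient calls. Treating the product of simplices as one $\ell_1$ ball instead loses a factor $\sqrt M$ in the movement bound. Theorem 3 avoids this loss for communication, while Theorem 2 shows that it can be unavoidable for gradient rounds.

We claim no novelty for the single-machine term $\sqrt{L/\varepsilon}$. Our contribution is the dependence on the penalty, the network and the number of clients. The $\tilde O(\varepsilon^{-2/3})$ bound of [20] concerns a different resource: matrix–vector products for one entrywise bounded matrix game.

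**Borrowed ideas.** The movement bound for Steiner points is due to [10]. Its use against deep cuts is from [7, 9], and the center for a sum of $\ell_1$ and $\ell_2$ balls is from [7]. Combining cuts into a gap certificate follows level methods [14], and obtaining cuts from approximate proximal steps follows [15]. In the lower bounds, alternating links between two groups follows [11, 12]. Hiding random coordinates in flat regions follows arguments such as [13].

## Appendix D. Motivating example

In the game of [1, Appendix D], a city is a square grid. The thief chooses a house $i$ of value $w_i$, the policeman chooses a post $j$, and the payoff is $w_i(1-e^{-\alpha\operatorname{dist}(i,j)})$.

On simplices, the term $w_i$ contributes a linear function of the thief's strategy and does not affect smoothness. The remaining matrix has absolute row and column sums at most $C_\alpha\max_iw_i$, where $C_\alpha$ depends only on $\alpha$. Its spectral norm obeys the same bound.

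Assumption 1 therefore holds with $L$ independent of the size of the city. By Theorem 3, the centralized game with $M$ cities and $\lambda\ge\varepsilon$ can be solved in $\tilde O((\lambda/\varepsilon)^{1/3})$ communication rounds. The numbers of cities and houses enter only through logarithms.
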